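\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\FMF}{\mathcal{F}_{\mathrm{MF}}}
\newcommand{\ZK}{\mathcal{Z}_K}
\newcommand{\bp}{\bar{\varphi}}

\title{Mean-field evidence bounds in singular models: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a singular statistical model, the leading complexity penalty in the log evidence is $\lambda\log n$, where $\lambda$ is the real log canonical threshold (RLCT). Bhattacharya, Pati and Plummer proved that mean-field variational inference recovers this term for every model in normal form. We give a proof of a few lines: condition the monomial part of the prior on one box, and bound both terms of the variational objective pointwise. No special functions or limits are involved, and the resulting bound is explicit and holds for all $n\ge1$. We also prove sharpness in every dimension by one application of Jensen's inequality, in place of an analysis of coordinate ascent. A short derivation of the order of the evidence itself makes the account self-contained.
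\end{abstract}

\section{Introduction}

Consider an independent sample $X_1,\dots,X_n$ from a member $p(\cdot\mid\xi^\star)$ of a parametric family indexed by $\xi\in\Omega\subset\mathbb R^d$, and let $\varphi$ be a prior density. Bayesian comparison of such models rests on the evidence, which is the prior mean of the likelihood. Dividing by the likelihood at $\xi^\star$ and replacing the log-likelihood ratio by its expectation gives the deterministic evidence
\begin{equation}\label{eq:Z}
\ZK(n)=\int_\Omega e^{-nK(\xi)}\varphi(\xi)\,d\xi,
\end{equation}
where $K(\xi)=D\big(p(\cdot\mid\xi^\star)\,\|\,p(\cdot\mid\xi)\big)$ is the Kullback--Leibler divergence.

In a regular model, Laplace's method gives $\log\ZK(n)=-(d/2)\log n+O(1)$, the penalty of \citet{S78}. In mixtures, neural networks and other singular models, the zeros of $K$ can be degenerate or non-isolated. The theory of \citet{W09} then gives
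\begin{equation}\label{eq:wat}
\log\ZK(n)=-\lambda\log n+(m-1)\log\log n+O(1),
\end{equation}
with $\lambda$ the \emph{real log canonical threshold} (RLCT) and $m$ its \emph{multiplicity}. That theory uses resolution of singularities \citep{H64} to reduce to integrals in \emph{normal form}, in which $K$ is a monomial and $\varphi$ is a monomial times a positive function.

Mean-field variational inference bounds $\log\ZK(n)$ from below by optimizing over product distributions. The optimal value is called the evidence lower bound (ELBO). The main theorem of \citet[Theorem 3.1]{BPP} states that for every normal form the ELBO is at least $-\lambda\log n-C$.\footnote{All references to that paper are to the arXiv version of August 2020.} Their proof evaluates the objective at a product of truncated generalized gamma densities, using identities and asymptotics for the incomplete gamma function. They also show that the bound is sharp for $d=2$ and a monomial prior, by studying the fixed points of coordinate ascent variational inference (CAVI). \citet{WL} tighten the lower bound, again with generalized gamma densities. \citet{PBPY} study CAVI for general $d$ and recover the leading term of \eqref{eq:wat} at its locally attracting fixed points.

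This article gives a simpler proof of the main theorem. The set $\{K\le1/n\}$ contains a box of prior mass of order $n^{-\lambda}$, and a product measure conditioned on a box is still a product measure. These two facts suffice. Conditioning a prior on a set of small loss is a standard device in PAC-Bayesian theory \citep{C07} and in risk bounds for variational Bayes \citep{PBY,YPB}, and \citet{ZG} use rectangles in this way for mean-field families. The device is therefore not ours. What we observe is that in normal form a single box already attains the exact RLCT.

In \S\,\ref{sec:prob} we fix notation and give an elementary proof of \eqref{eq:wat} for normal forms, so that the comparison between the ELBO and the evidence needs no outside result. In \S\,\ref{sec:mf} we prove the main theorem, Theorem~\ref{thm:main}, using only the definitions from \S\,\ref{sec:prob}. We then prove a matching upper bound for every $d$. The contribution lies in the proofs, and we claim no priority for the orders of magnitude. The stochastic expansion of the evidence and the convergence of CAVI, which \citet{BPP} also study, are not treated here.

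\section{Elementary bounds for normal form}\label{sec:prob}

Throughout, $n\ge1$ is a real number. We write $A\asymp B$ when $A/B$ lies between two positive constants that depend only on $K$ and $\varphi$.

\medskip
\noindent\textbf{Normal form.} Let $\Omega=[0,1]^d$. Fix real exponents $k_j\ge0$, not all zero, and $h_j>-1$, and set
\[
K(\xi)=\prod_{j=1}^d\xi_j^{2k_j},\qquad
\bp(\xi)=\prod_{j=1}^d(h_j+1)\,\xi_j^{h_j}.
\]
Thus $\bp$ is a product probability density, and it gives the box $\prod_j[0,r_j]\subset\Omega$ the mass $\prod_j r_j^{h_j+1}$. Put $\lambda_j=(h_j+1)/(2k_j)$, with $\lambda_j=\infty$ if $k_j=0$. The RLCT and its multiplicity are
\[
\lambda=\min_j\lambda_j,\qquad m=\#\{j:\lambda_j=\lambda\}.
\]
We label the coordinates so that $\lambda_1=\lambda$.

The prior $\varphi$ may be any probability density on $\Omega$ for which there are $c_1,c_2>0$ and $\delta\in(0,1]$ with
\begin{equation}\label{eq:prior}
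\varphi\ge c_1\bp\ \text{ on }[0,\delta]^d,\qquad
\varphi\le c_2\bp\ \text{ on }\Omega.
\end{equation}
We write $v=\prod_j\delta^{h_j+1}$ for the $\bp$-mass of $[0,\delta]^d$.

Condition \eqref{eq:prior} covers the priors of \citet{BPP}, which are probability densities $\varphi\propto b\,\bp$ with $b$ analytic near $\Omega$ and $b(\mathbf 0)\ne0$. Indeed, $\varphi/\bp$ then extends to a continuous nonnegative function on $\Omega$ that is nonzero at the origin. If $b>0$ on $\Omega$, one can take $\delta=v=1$.

\subsection{The order of $\ZK(n)$}

Let $P$ and $E$ denote probability and expectation under $\bp$. Following \citet{BPP}, we view $K$ as the product of the independent variables $T_j=\xi_j^{2k_j}$. Their distribution functions are
\begin{equation}\label{eq:cdf}
P(T_j\le t)=t^{\lambda_j},\qquad 0<t<1,
\end{equation}
where $t^\infty=0$.

\begin{lemma}\label{lem:lap}
For every $j$ and every $s>0$, we have $Ee^{-sT_j}\le\Gamma(\lambda+1)\,s^{-\lambda}$.
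\end{lemma}

\begin{proof}
Since $\lambda_j\ge\lambda$, we have $P(T_j\le t)\le t^\lambda$ for all $t>0$. Hence
\[
Ee^{-sT_j}=\int_0^\infty e^{-u}P(T_j\le u/s)\,du\le s^{-\lambda}\int_0^\infty e^{-u}u^\lambda\,du.\qedhere
\]
\end{proof}

The next result is \eqref{eq:wat} for normal forms. It is due to Watanabe, and appears in nonasymptotic form in Theorem 2.2 and Corollary 2.1 of \citet{BPP}.

\begin{thm}\label{thm:Z}
For $n\ge1$, we have $\ZK(n)\asymp n^{-\lambda}(1+\log n)^{m-1}$.
\end{thm}

\begin{proof}
By \eqref{eq:prior},
\[
c_1v\,Ee^{-nK}\le\ZK(n)\le c_2\,Ee^{-nK}.
\]
For the left inequality, restrict \eqref{eq:Z} to $[0,\delta]^d$, substitute $\xi=\delta u$, and use $K(\delta u)\le K(u)$. It remains to estimate $Ee^{-nK}$.

We first integrate out $T_1$. Uniformly in $s>0$, we have $Ee^{-sT_1}\asymp\min(1,s^{-\lambda})$. This follows from Lemma~\ref{lem:lap} and the bounds $e^{-1}P(T_1\le1/s)\le Ee^{-sT_1}\le1$. Condition on $T_2,\dots,T_d$ and take $s=nT_2\cdots T_d$. With $N=n^\lambda$ and $Y_j=T_j^{-\lambda}$, this gives
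\[
n^\lambda\,Ee^{-nK}\asymp E\min\Big(N,\prod_{j\ge2}Y_j\Big).
\]
Since $N$ and all the $Y_j$ are at least $1$,
\[
\prod_{j\ge2}\min(N^{1/d},Y_j)\le\min\Big(N,\prod_{j\ge2}Y_j\Big)\le\prod_{j\ge2}\min(N,Y_j).
\]
The expectations of the two outer products factorize by independence. By \eqref{eq:cdf}, for $x\ge1$,
\[
E\min(x,Y_j)=1+\int_1^x y^{-\lambda_j/\lambda}\,dy.
\]
This equals $1+\log x$ for the $m-1$ indices $j\ge2$ with $\lambda_j=\lambda$. For the other indices it lies between $1$ and $(1-\lambda/\lambda_j)^{-1}$. Both outer products therefore have expectation $\asymp(1+\log n)^{m-1}$.
\end{proof}

\section{Mean-field bounds for normal form}\label{sec:mf}

For a probability density $\rho\ll\varphi$ on $\Omega$, write $E_\rho$ for expectation under $\rho$, and let $D(\rho\,\|\,\varphi)=E_\rho\log(\rho/\varphi)$. The mean-field family $\FMF$ consists of all such $\rho$ of the form $\rho_1\otimes\dots\otimes\rho_d$. The variational objective and its optimal value are
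\[
\Psi_n(\rho)=-E_\rho\Big[nK+\log\frac{\rho}{\varphi}\Big],\qquad
\ELBO_n=\sup_{\rho\in\FMF}\Psi_n(\rho).
\]
For bounded measurable $f$, Jensen's inequality gives the Gibbs variational inequality
\begin{equation}\label{eq:gibbs}
-E_\rho f-D(\rho\,\|\,\varphi)=E_\rho\log\frac{e^{-f}\varphi}{\rho}\le\log\int_\Omega e^{-f}\varphi.
\end{equation}
The choice $f=nK$ shows that $\ELBO_n\le\log\ZK(n)$. We now prove the main theorem of \citet{BPP}, with an explicit constant.

\begin{thm}\label{thm:main}
For every normal form and every $n\ge1$,
\[
\ELBO_n\ge-\lambda\log n-C,\qquad C=1-\log(c_1v).
\]
\end{thm}

\begin{proof}
The box $B=[0,\delta n^{-1/(2k_1)}]\times[0,\delta]^{d-1}$ has $\bp$-mass $vn^{-\lambda}$, so $\rho=v^{-1}n^\lambda\,\bp\,\mathbf 1_B$ is a product probability density. On $B$,
\[
nK\le n\xi_1^{2k_1}\le1
\qquad\text{and}\qquad
\rho\le\frac{n^\lambda}{c_1v}\,\varphi,
\]
the latter by \eqref{eq:prior}. Hence $\rho\in\FMF$ and $\Psi_n(\rho)\ge-1-\log\{n^\lambda/(c_1v)\}$.
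\end{proof}

For the monomial prior $\varphi=\bp$, the bound is $\ELBO_n\ge-\lambda\log n-1$, whatever the dimension and exponents. The proof uses only the first half of \eqref{eq:prior}. Vanishing exponents $k_j$ and ties among the $\lambda_j$ need no separate treatment.

The candidate of \citet{BPP} also concentrates a single coordinate with $\lambda_j=\lambda$, but does so with the weight $\exp(-n\xi_j^{2k_j})$. That choice calls for the normalizing constant, a moment and the relative entropy of each factor, together with their behavior for large $n$. With the box, the only quantity to compute is its mass.

\subsection{Sharpness in every dimension}

The upper bound comes from applying \eqref{eq:gibbs} to a sum of functions of one coordinate, scaled by the moments of $\rho$. This is the usual way to bound an entropy under moment constraints \citep[Chapter 12]{CT}.

\begin{thm}\label{thm:sharp}
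For every normal form and every $n\ge1$,
\[
\ELBO_n\le-\lambda\log n+C'+\lambda\log\lambda-\lambda,\qquad
C'=d+d\log\Gamma(\lambda+1)+\log c_2.
\]
\end{thm}

\begin{proof}
Let $\rho\in\FMF$ and put $a_j=E_\rho T_j$, which is positive because $\rho$ is a density. Since $\rho$ is a product, $a:=E_\rho K=\prod_ja_j$. Apply \eqref{eq:gibbs} to $f=\sum_jT_j/a_j$, for which $E_\rho f=d$. By \eqref{eq:prior} and Lemma~\ref{lem:lap},
\[
-D(\rho\,\|\,\varphi)\le d+\log\Big(c_2\prod_{j=1}^dEe^{-T_j/a_j}\Big)\le C'+\lambda\log a.
\]
Therefore
\[
\Psi_n(\rho)\le-\lambda\log n+C'+\{\lambda\log(na)-na\}.
\]
The function $x\mapsto\lambda\log x-x$ is largest at $x=\lambda$, which gives the claim.
\end{proof}

The three theorems together determine the error of the mean-field approximation.

\begin{corollary}
As $n\to\infty$,
\[
\ELBO_n=-\lambda\log n+O(1),\qquad
\log\ZK(n)-\ELBO_n=(m-1)\log\log n+O(1).
\]
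In particular, $\ELBO_n/\log\ZK(n)\to1$, and the gap is bounded if and only if $m=1$.
\end{corollary}

For $d=2$ and $\varphi=\bp$, Theorem 3.2 of \citet{BPP} expresses sharpness by writing the ELBO as $-\lambda\log n$ plus a constant. That formula is derived from large-$n$ approximations and is to be read asymptotically. The corollary gives it with a bounded error. The following proposition, proved by rescaling in Appendix~\ref{app}, gives it with an error tending to zero, in any dimension.

\begin{prop}\label{prop:limit}
If $\varphi=\bp$, then $\ELBO_n+\lambda\log n$ is nondecreasing in $n$ and converges to a finite limit.
\end{prop}

\appendix
\section{Remaining proof from Section \ref{sec:mf}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Fix $s\ge1$ and put $r=s^{-1/(2k_1)}\le1$. Given $\rho\in\FMF$, draw $\xi$ from $\rho$ and let $\rho'$ be the density of $\xi'=(r\xi_1,\xi_2,\dots,\xi_d)$. Then $\rho'\in\FMF$, with $\rho'(\xi')=\rho(\xi)/r$ and $\bp(\xi')=r^{h_1}\bp(\xi)$. It follows that
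\[
sn\,K(\xi')=nK(\xi),\qquad
\frac{\rho'(\xi')}{\bp(\xi')}=s^\lambda\,\frac{\rho(\xi)}{\bp(\xi)},
\]
so $\Psi_{sn}(\rho')=\Psi_n(\rho)-\lambda\log s$. Taking the supremum over $\rho$ gives
\[
\ELBO_{sn}+\lambda\log(sn)\ge\ELBO_n+\lambda\log n.
\]
This proves monotonicity. The limit is finite by Theorems~\ref{thm:main} and~\ref{thm:sharp}.
\end{proof}

\end{document}
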